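\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rno}{\mathbb{R}_{\ge 0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\Pot}{\mathrm{Pot}_T}

\title{\LARGE \bf Resource allocation in open multi-agent systems:\\
a short proof of the regret bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of $n$ agents shares a budget through the Random Coordinate Descent
algorithm (RCD), and at each step one of them is replaced with probability
$1-p$. Vizuete, Monnoyer de Galland, Hendrickx, Frasca and Panteley bounded
the expected dynamical regret of this process over $T$ steps. We give a short
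self-contained proof, with smaller constants, in which a single tangent
inequality controls the effect of a replacement. Their finite-horizon
inequality contains a misplaced factor and is false for some parameters. We
prove the corrected inequality for all parameters, and recover the printed one
whenever $(1-p)(T+n^2)\ge n$. A counterexample shows that this threshold is
optimal up to a constant factor. Their asymptotic bound holds as stated.
\end{abstract}

\section{Introduction}
In the resource allocation problem, agents with private convex costs divide a
fixed budget so that the sum of their costs is minimal. The Random Coordinate
Descent algorithm (RCD) solves it by repeated transfers within random pairs of
agents, and converges linearly in expectation for smooth strongly convex costs
\cite{necoara,nng}.

In an \emph{open} system, agents come and go while the algorithm runs
\cite{hm}, so the optimum keeps moving. The expected distance from the RCD
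iterates to this moving point is studied in \cite{cdc21,tac}, and a different
algorithm, for quadratic costs coupled over time, is proposed in \cite{doan}.
Vizuete \emph{et al.}~\cite{source} measure instead the accumulated excess
cost, or \emph{dynamical regret}. Their main result \cite[Thm.~2]{source}
bounds its expectation over any finite horizon, however the costs of the
incoming agents are chosen. Their proof, the only one we know of, expands the
total cost to second order around the state preceding a replacement and
evaluates the resulting double sums. It then imports the contraction rate of
\cite{necoara}, solves a recursion for the optimality gap, sums the solution
over time and rearranges that sum.

In this work, we shorten both parts of the argument. For a replacement, we take
the tangent of each local cost at the state \emph{following} it. Convexity then
leaves no second-order term, and the budget constraint bounds the sum of the
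slopes. For the regret, we sum the increments of the cost before solving any
recursion, so no rearrangement is needed. We also prove the contraction rate,
so that only the basic inequalities for smooth and strongly convex functions
are taken for granted. The plan of bounding the cost increment separately for
each type of event is that of \cite{source}. Summing a descent inequality is a
standard device, and dynamic regret bounds based on function values can be
found, \emph{e.g.}, in \cite{zz}.

The inequality printed in \cite[Thm.~2]{source} cannot be proved for all
parameters, because it is false for some of them (Proposition~\ref{prop:cex}).
Theorem~\ref{thm:main} proves, with no additional hypothesis, a stronger bound
than the corrected argument of \cite{source} gives.
Corollary~\ref{cor:printed} deduces the printed inequality under an explicit
condition.

\section{Problem formulation}\label{sec:setting}
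We work in the model of \cite{source}. The Euclidean inner product and norm are
written $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$, and $\one$ is the
all-ones vector. We fix $n\ge2$ and $0<\alpha\le\beta$, and set
$\kappa=\beta/\alpha$.

\subsection{Open resource allocation problem}
Each of the $n$ agents has unit demand, so the feasible set is
$S_n=\{x\in\Rno^n:\sum_i x_i=n\}$. The problem at time $t$ is
\begin{equation}
  \min_{x\in S_n} f^t(x),\qquad f^t(x)=\sum_{i=1}^n f_i^t(x_i).
\end{equation}
Its solution is $x^{*,t}$, and the state of the agents is $x^t$. The initial
costs and the initial state $x^0\in S_n$ are given.

\begin{assumption}[Local costs]\label{ass:costs}
Every local cost $f_i:\Rno\to\Rno$ is differentiable and $\alpha$-strongly
convex, has a $\beta$-Lipschitz derivative, and satisfies $f_i(0)=f_i'(0)=0$.
\end{assumption}

In particular, for all $u\ge0$,
\begin{equation}\label{eq:basic}
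  \alpha u\le f_i'(u)\le\beta u,\qquad
  \tfrac\alpha2u^2\le f_i(u)\le\tfrac\beta2u^2 .
\end{equation}

\begin{assumption}[Events]
The $t$-th event leads from time $t-1$ to time $t$ and is independent of the
past. With probability $p$ it is an update ($U$) of a pair chosen uniformly
among all $\binom n2$ pairs. Otherwise it is the replacement ($R$) of a
uniformly chosen agent.
\end{assumption}

The cost of a newcomer may be any function satisfying
Assumption~\ref{ass:costs}, and may depend on the past.

\subsection{Performance metrics}
Let $C_t=f^t(x^t)-f^t(x^{*,t})$ be the optimality gap. The \emph{dynamical
regret} and the \emph{potential benefit} are
\begin{equation*}
  \Reg=\sum_{t=1}^T C_t,\qquad
  \Pot=\sum_{t=1}^T\big(f^t(\one)-f^t(x^{*,t})\big).
\end{equation*}

\subsection{Random Coordinate Descent algorithm and objective}
An update of the pair $\{i,j\}$ is the transfer
\begin{equation}\label{eq:rcd}
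  x_i^+=x_i-\delta,\quad x_j^+=x_j+\delta,\quad
  \delta=\frac{f_i'(x_i)-f_j'(x_j)}{2\beta}.
\end{equation}
When agent $\ell$ is replaced, the newcomer inherits its label and
\begin{equation}\label{eq:repl}
  x_\ell^+=1,\qquad x_i^+=x_i+\frac{x_\ell-x_i}{n}\quad(i\ne\ell).
\end{equation}
Both rules preserve $S_n$. Rule \eqref{eq:rcd} keeps the sum and, by
\eqref{eq:basic}, at most halves an entry. Rule \eqref{eq:repl} gives
nonnegative entries with
\begin{equation}\label{eq:budget}
  \sum\nolimits_{i\ne\ell}x_i^+
  =\tfrac{n-1}{n}(n-x_\ell)+\tfrac{n-1}{n}x_\ell=n-1 .
\end{equation}

\begin{remark}
On two points we follow the proofs of \cite{source} rather than its
definitions. First, the hypothesis that $0$ minimizes $f_i$ is used there as
$f_i'(0)=0$ \cite[Lemma~2]{source}. Second, the step size is displayed as
$1/\beta$ in \cite[Eq.~(8)]{source}, but is $1/(2\beta)$ in the proof of
\cite[Prop.~1]{source} and in \cite{cdc21,tac}. The former is a misprint: with
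$p=1$ and all costs equal to $\beta u^2/2$, it would only swap entries, giving
$\Reg=TC_0$.
\end{remark}

Our objective is \cite[Thm.~2]{source}, which asserts that
\begin{equation}\label{eq:printed}
  \E\Reg\le C_0\sum_{t=1}^T\eta^t
  +(1-p)\sum_{t=0}^{T-1}\eta^t\big(M_f+(T-t)\theta\big),
\end{equation}
where
\begin{equation*}
  \eta=1-\tfrac{p}{\kappa(n-1)},\quad
  M_f=\tfrac n2(\beta n-\alpha),\quad
  \theta=\tfrac{5\beta-3\alpha}{2}.
\end{equation*}
The factor $1-p$ should not multiply $M_f$. Indeed, the increment
$\Delta f_t^*$ of the optimal value vanishes at updates, so its mean is
$\E[\Delta f_t^*]=(1-p)\E[\Delta f_t^*\mid R]$. In \cite[Eq.~(26)]{source} this
mean enters as $(1-p)\E[\Delta f_t^*]$, and the unconditional expectations are
then telescoped. Removing the extra factor gives \eqref{eq:printed} with $M_f$
in place of $(1-p)M_f$, which we call the \emph{corrected inequality}.

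\section{Upper bounds on the performance metrics}

\subsection{Potential Benefit}
Every $x\in S_n$ has $\norm{x}^2\ge n$, so \eqref{eq:basic} gives
\begin{equation}\label{eq:range}
  \tfrac\alpha2n\le f^t(x^{*,t})\le f^t(\one)\le\tfrac\beta2n .
\end{equation}
With $M=\frac n2(\beta-\alpha)$, this is the argument of \cite[Thm.~1]{source}
for $\Pot\le MT$. It also confines all optimal values to one interval of length
$M$. Note that $nM\le M_f$.

\subsection{Dynamical Regret}
We first consider a single event. We condition on the past, write $f$, $x$,
$x^*$ and $C$ for the current cost, state, minimizer and gap, and let
$\Delta f=f^+(x^+)-f(x)$ be the change in the cost paid.

\begin{proposition}[Replacement]\label{prop:repl}
In the setting of Section~\ref{sec:setting},
\begin{equation*}
  \E[\Delta f\mid R]\le\theta_0:=\tfrac{3\beta-\alpha}{2}
  =\theta-(\beta-\alpha).
\end{equation*}
\end{proposition}
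\begin{proof}
For $i\neq\ell$, convexity and $0\le f_i'(x_i^+)\le\beta x_i^+$ give
\begin{equation*}
  f_i(x_i^+)-f_i(x_i)\le f_i'(x_i^+)\,\frac{x_\ell-x_i}{n}
  \le\beta x_i^+\,\frac{x_\ell}{n}.
\end{equation*}
By \eqref{eq:budget} these terms sum to at most $\beta x_\ell$. The newcomer
pays at most $\beta/2$, so $\Delta f\le\beta x_\ell+\beta/2-f_\ell(x_\ell)$.
Finally $\E x_\ell=1$, and $\E f_\ell(x_\ell)=f(x)/n\ge\alpha/2$ by
\eqref{eq:range}.
\end{proof}

The next estimate is the rate of Necoara \cite{necoara}. We prove it by the
classical gradient-domination argument of Polyak \cite{polyak}.

\begin{proposition}[Update]\label{prop:upd}
In the setting of Section~\ref{sec:setting},
\begin{equation*}
  \E[\Delta f\mid U]\le-\frac{C}{\kappa(n-1)} .
\end{equation*}
\end{proposition}
\begin{proof}
Let $v$ be the orthogonal projection of $\nabla f(x)$ onto $\one^\perp$. By
smoothness, \eqref{eq:rcd} gives
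$\Delta f\le-\delta(v_i-v_j)+\beta\delta^2=-(v_i-v_j)^2/(4\beta)$. Since
$\sum_{i<j}(v_i-v_j)^2=n\norm{v}^2$, averaging over the pairs gives
$\E[\Delta f\mid U]\le-\norm{v}^2/(2\beta(n-1))$. It remains to note that, by
strong convexity and $x-x^*\perp\one$,
\begin{equation*}
  C\le\langle v,x-x^*\rangle-\tfrac\alpha2\norm{x-x^*}^2
  \le\norm{v}^2/(2\alpha).
\end{equation*}
\end{proof}

Adding up these two estimates over time gives the main result.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setting}, for all $T\ge1$,
\begin{equation}\label{eq:main}
  \E\Reg\le C_0\sum_{t=1}^T\eta^t
  +\sum_{t=0}^{T-1}\eta^t\big(D_{T-t}+(1-p)(T-t)\theta_0\big),
\end{equation}
where
\begin{equation}\label{eq:D}
  D_s:=\E\big[f^0(x^{*,0})-f^s(x^{*,s})\big]\le(1-p^s)M .
\end{equation}
In particular, the corrected inequality holds.
\end{theorem}
\begin{proof}
Propositions~\ref{prop:repl} and~\ref{prop:upd} give
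\begin{equation*}
  \E\big[f^{t+1}(x^{t+1})-f^t(x^t)\big]\le-(1-\eta)\E C_t+(1-p)\theta_0 .
\end{equation*}
Sum over $t=0,\dots,T-1$. The left side telescopes to $\E C_T-C_0-D_T$. With
$r_T=\E\Reg$ and $r_0=0$, the result reads
\begin{equation*}
  r_T\le\eta\,(r_{T-1}+C_0)+D_T+(1-p)T\theta_0 .
\end{equation*}
As $\eta\ge0$, iterating gives \eqref{eq:main}. The difference in \eqref{eq:D}
is at most $M$ by \eqref{eq:range}, and is zero if the first $s$ events are
updates. The last claim follows from $M\le M_f$ and $\theta_0\le\theta$.
\end{proof}

The first corollary sharpens \cite[Cor.~1]{source}, which has $5\kappa-3$ in
place of $3\kappa-1$. The second recovers the printed inequality.

\begin{cor}\label{cor:asym}
If $p>0$, then
\begin{equation*}
  \limsup_{T\to\infty}\frac{\E\Reg}{T}\le\frac{(1-p)\theta_0}{1-\eta}
  =\frac{1-p}{p}(n-1)\beta\,\frac{3\kappa-1}{2}.
\end{equation*}
\end{cor}
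\begin{proof}
The right side of \eqref{eq:main} is at most
$(C_0+M+(1-p)T\theta_0)/(1-\eta)$.
\end{proof}

\begin{cor}\label{cor:printed}
Inequality \eqref{eq:printed} holds under either of the following conditions:
\begin{itemize}
  \item[(a)] $(1-p)(T+n^2)\ge n$;
  \item[(b)] $D_s\le(1-p)M_f$ for $s=1,\dots,T$.
\end{itemize}
\end{cor}
\begin{proof}
Under (b), compare \eqref{eq:main} and \eqref{eq:printed} term by term. For (a),
the right side of \eqref{eq:printed} minus that of \eqref{eq:main} is at least
\begin{equation*}
  \frac{\beta-\alpha}{2}\sum_{t=0}^{T-1}\eta^t
  \Big((1-p)\big(n^2+2(T-t)\big)-n\Big),
\end{equation*}
because $M_f\ge nM$ and $D_s\le M$. The weights $\eta^t$ are nonincreasing, so
the weighted mean of $2(T-t)$ is at least its plain mean $T+1$. The sum is
therefore nonnegative.
\end{proof}

Condition (a) holds at every horizon if $1-p\ge1/n$, and for any $p<1$ once the
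expected number of replacements reaches $n$. Condition (b) holds if $p=1$ or
$T\le n$, since $D_s\le(1-p)sM$.

\begin{remark}
For random initial data, the same proofs apply with $\E C_0$ in place of $C_0$.
Suppose that the initial and incoming local costs are i.i.d.\ and independent
of the events. Then the law of $f^t$ does not depend on $t$, so $D_s=0$. In
that case \eqref{eq:printed} holds for all $p$ and $T$, even without the term
$M_f$.
\end{remark}

\subsection{The case of quadratic functions}
For quadratic costs, \cite[Prop.~3 and Thm.~3]{source} replace $\theta$ by
\begin{equation*}
  \theta_1=\frac{3n^2-3n+1}{2n^2}(\beta-\alpha).
\end{equation*}
This refinement is not needed above, but it also has a short proof, which does
not require the costs to be quadratic.

\begin{proposition}
In the setting of Section~\ref{sec:setting}, $\E[\Delta f\mid R]\le\theta_1$.
\end{proposition}
\begin{proof}
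Let $\lambda=1-1/n$, and define $z$ by $z_\ell=0$ and $z_i=\lambda x_i$ for
$i\ne\ell$. Then $f^+(z)=f(z)$, and $z\le x$ and $z\le x^+$ entrywise.
Integrating the bounds on the derivatives in \eqref{eq:basic} from $z$ gives
\begin{equation*}
  \Delta f\le\tfrac\beta2\big(\norm{x^+}^2-\norm{z}^2\big)
  -\tfrac\alpha2\big(\norm{x}^2-\norm{z}^2\big).
\end{equation*}
The first bracket equals $1+2\lambda x_\ell-\lambda x_\ell^2/n$. Since
$\E x_\ell=1\le\E x_\ell^2$, its mean is at most $1+\lambda+\lambda^2$. The
second has mean
$(1-\lambda^3)\norm{x}^2\ge n(1-\lambda^3)=1+\lambda+\lambda^2$. Finally,
$\theta_1=\frac{\beta-\alpha}{2}(1+\lambda+\lambda^2)$.
\end{proof}

Hence Theorem~\ref{thm:main} and the inequality in Corollary~\ref{cor:asym}
hold with $\theta_1$ in place of $\theta_0$. This extends to all admissible
costs the asymptotic bound of \cite[Thm.~3]{source}, and its finite-horizon
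bound with the same correction as before.

\subsection{A counterexample to the printed inequality}
We finally show that the right side of condition (a) cannot be lowered from $n$
to $n/800$. In the example, cheap agents occasionally enter a system of
expensive ones. Each of them should carry a large share of the budget, and
needs many updates to collect it.

\begin{proposition}\label{prop:cex}
Let $\alpha=1$, $\beta=400$, $n\ge800$ and $\mu=n/800$. Let $x^0=\one$, let all
initial costs be $200u^2$, and let every newcomer have cost $u^2/2$. Then
\eqref{eq:printed} fails for $p=1-\mu/T$ when $T$ is large enough.
\end{proposition}
\begin{proof}
Here $C_0=0$ and $\theta<1000$. The right side of \eqref{eq:printed} is at most
$(1-p)(M_f+T\theta)/(1-\eta)$, which tends as $T\to\infty$ to
\begin{equation}\label{eq:cexrhs}
  \mu\theta\kappa(n-1)<400\,000\,\mu(n-1).
\end{equation}

Set $K=99(n-1)$ and fix $0\le k<K\le t\le T$. Let $A_k$ mean that event $t-k$
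is a replacement and the next $k$ events are updates. The $A_k$ are disjoint
and have probabilities $(1-p)p^k$. Condition on $A_k$, and let $i$ be the agent
that joined at time $t-k$.

An update pairs $i$ with a given $j$ with probability $2/(n(n-1))$, and then
raises $x_i$ by at most $x_j/2$, by \eqref{eq:basic}. The mean gain per update
is thus at most $1/(n-1)$, so
\begin{equation*}
  \E[x_i^t\mid A_k]\le1+\tfrac{k}{n-1}\le100 .
\end{equation*}
Let $m$ be the number of agents with cost $u^2/2$ at time $t$. Equating the
marginal costs gives $x_i^{*,t}=400n/(n+399m)$. Since $m$ is at most the number
of replacements so far, $\E[m\mid A_k]\le1+\mu\le n/400$. By Jensen's
inequality,
\begin{equation*}
  \E[x_i^{*,t}\mid A_k]\ge200 .
\end{equation*}
Strong convexity gives $C_t\ge\frac12(x_i^{*,t}-x_i^t)^2$, so
$\E[C_t\mid A_k]\ge5000$ by Jensen's inequality again. Summing over $k$ and
$t$,
\begin{equation*}
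  \E\Reg\ge5000\,(T-K)(1-p^K).
\end{equation*}
The right side tends to $5000\,\mu K=495\,000\,\mu(n-1)$, which exceeds
\eqref{eq:cexrhs}.
\end{proof}

The costs in this example are quadratic and $\theta_1\le\theta$, so the
finite-horizon bound of \cite[Thm.~3]{source} needs the correction too. The
asymptotic bounds are unaffected, since they keep $p$ fixed as $T$ grows.

\section{Conclusion}
The regret bound for the RCD algorithm under replacements follows from a
tangent inequality, the usual descent estimate and one telescoping sum. This
route lowers the constants of \cite{source}. It also shows that the inequality
printed there is valid when $(1-p)(T+n^2)\ge n$, a threshold that is optimal up
to a constant factor. The replacement estimate relies on the budget being
redistributed among all agents, and it would be interesting to find its
counterpart when a departing agent can only reach a few neighbours.

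\begin{thebibliography}{9}

\bibitem{necoara}
I.~Necoara, ``Random coordinate descent algorithms for multi-agent convex
optimization over networks,'' \emph{IEEE Trans. Autom. Control}, vol.~58,
no.~8, pp.~2001--2012, 2013.

\bibitem{nng}
I.~Necoara, Yu.~Nesterov, and F.~Glineur, ``Random block coordinate descent
methods for linearly constrained optimization over networks,'' \emph{J. Optim.
Theory Appl.}, vol.~173, no.~1, pp.~227--254, 2017.

\bibitem{hm}
J.~M. Hendrickx and S.~Martin, ``Open multi-agent systems: Gossiping with
random arrivals and departures,'' in \emph{Proc. 56th IEEE CDC}, 2017,
pp.~763--768.

\bibitem{cdc21}
C.~Monnoyer de Galland, R.~Vizuete, J.~M. Hendrickx, P.~Frasca, and
E.~Panteley, ``Random coordinate descent algorithm for open multi-agent systems
with complete topology and homogeneous agents,'' in \emph{Proc. 60th IEEE CDC},
2021, arXiv:2109.14510.

\bibitem{tac}
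C.~Monnoyer de Galland, R.~Vizuete, J.~M. Hendrickx, E.~Panteley, and
P.~Frasca, ``Random coordinate descent for resource allocation in open
multiagent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~11,
pp.~7600--7613, 2024.

\bibitem{doan}
T.~T. Doan, ``Distributed time-varying resource allocation in open networks,''
arXiv:2611.31560, 2026.

\bibitem{source}
R.~Vizuete, C.~Monnoyer de Galland, J.~M. Hendrickx, P.~Frasca, and
E.~Panteley, ``Resource allocation in open multi-agent systems: an online
optimization analysis,'' in \emph{Proc. 61st IEEE CDC}, 2022. Statements and
equations are quoted from arXiv:2207.09316.

\bibitem{zz}
P.~Zhao and L.~Zhang, ``Improved analysis for dynamic regret of strongly convex
and smooth functions,'' arXiv:2006.05876, 2020.

\bibitem{polyak}
B.~T. Polyak, ``Gradient methods for the minimisation of functionals,''
\emph{USSR Comput. Math. Math. Phys.}, vol.~3, no.~4, pp.~864--878, 1963.

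\end{thebibliography}
\end{document}
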